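# MULTI-LEVEL ALGORITHMS FOR MOMENT PROBLEMS NEED NOT CONVERGE IN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherzer and Strohmer proved that their multi-level conjugate gradient and Landweber–Richardson algorithms converge when the solution lies in one member of a nested family of subspaces. We show that this hypothesis cannot be relaxed for any signal. For every nested family with dense union and every signal outside that union, there is a uniquely solvable moment problem, with a frame at each level, on which both algorithms, started at zero, converge only weakly. The relative error of every iterate stays above 0.99, for exact and for noisy data. The same failure occurs for every injective moment operator with non-closed range, with suitable subspaces and a suitable signal. The Landweber–Richardson version can fail with lower frame bounds of the order of the squared approximation error, but for exact data it converges under bounds of larger order. We also make it fail for trigonometric polynomials and weighted point samples in a Sobolev space.

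## 1 Introduction

We consider the recovery of an element $x_*$ of a Hilbert space $X$ from exact or noisy values of its moments

$$\langle x_*,g_j\rangle=\mu_j,\qquad j\in I. \tag{1.1}$$

Scherzer and Strohmer [13], building on [12], solve (1.1) on nested subspaces $X_0\subseteq X_1\subseteq\cdots$. At level $N$ they run either the Landweber–Richardson method or the conjugate gradient method for the normal equation (CGNE). They change to the next level when the residual reaches a threshold determined by the noise level and by $\operatorname{dist}(x_*,X_N)$. The main application is irregular sampling with unknown bandwidth, see also [15].

The convergence and stability theorems of [13] assume that $x_*\in X_{N_*}$ for some finite $N_*$. This excludes signals that are only essentially band-limited. The assumption looks removable. On the whole space both iterations converge in norm for every solvable problem with exact data [4, 6], and in the multi-level scheme the error never exceeds its value at the start of the current level.

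We prove that it is not removable, even when the moments determine $x_*$ uniquely. Throughout, the union of the $X_N$ is dense and the initial guess is zero.

* For **every signal** outside $\bigcup X_N$, however well it can be approximated, there is an injective moment operator for which both algorithms converge weakly but not in norm (Theorem 4.1). Thus the hypothesis of [13] characterizes the signals for which convergence is guaranteed (Corollary 4.2).
* For **every injective operator** with non-closed range, the same happens for some finite-dimensional subspaces and some signal (Theorem 5.1).
* For the Landweber–Richardson version with exact data, we find the critical order of the lower frame bounds (Theorem 4.3). For this version we also give a counterexample in irregular sampling (Theorem 6.1).

In all these examples every iterate is almost as far from $x_*$ as the initial guess. Stopping the run earlier therefore does not help.

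The closest negative results known to us concern other methods. Seidman [14] showed that exact least-squares solutions on nested subspaces can diverge. Kindermann [9] reviews this and further examples due to Du and Neubauer, and Rebegoldi and Rondi [11] give a counterexample for multiscale decompositions. The stopping rules of [13] exclude the error growth in Seidman's example, so a different mechanism is needed here. On the positive side, the later multi-level analysis [3] shows that a prescribed residual is reached after finitely many levels.

Our error vector follows a slowly turning curve of unit vectors, and loses only the square of the angle at each turn. This idea comes from the examples of weak but not strong convergence by Genel and Lindenstrauss [5] and Hundal [8], recently developed by Bauschke and Tung [1, 2]. Those examples use nonlinear maps. In the linear example of Kopecká and Müller [10], which builds on work of Paszkiewicz, the order of the projections is chosen as part of the construction. Here there is one linear equation, the subspaces increase, and the algorithm itself decides how many steps to take.

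Section 2 describes the algorithms, and Section 3 proves a general lower bound for their error. We apply it to a prescribed signal in Section 4, to a prescribed operator in Section 5, and to irregular sampling in Section 6.

## 2 The multi-level algorithms

**Assumption 2.1** *$X$ and $Y$ are real separable Hilbert spaces. The closed subspaces $X_0\subseteq X_1\subseteq\cdots$ have dense union in $X$. The linear operator $T:X\to Y$ is injective and $\|T\|\le1$. The data satisfy $\|y^\delta-Tx_*\|\le\delta$, where $\delta\ge0$ and $\|x_*\|=1$.*

The normalization of $x_*$ is harmless, because the algorithms are homogeneous in $(x_*,y^\delta,\delta)$. Let $P_N$ be the orthogonal projector onto $X_N$, and put

$$T_N=T|_{X_N},\qquad \varepsilon_N=\|x_*-P_Nx_*\|,\qquad \sigma_N=\inf\{\|Tx\|:x\in X_N,\ \|x\|=1\}.$$

The operators $T_N$ satisfy Assumption 2.1 of [13], and $T_N^*=P_NT^*$. If $(\varphi_j)$ is an orthonormal basis of $Y$, then $Tx=Tx_*$ is the moment problem (1.1) with $g_j=T^*\varphi_j$. If $\sigma_N>0$, the vectors $P_Ng_j$ form a frame for $X_N$ with lower bound $\sigma_N^2$.

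Fix $\eta>0$ and $\tau>1$, on which our examples may depend, and put

$$c=2(1+\eta),\qquad K=\frac{c\tau}{\tau-1}.$$

We use one of the threshold functions

$$\Phi(s)=cs\quad\text{(linear rule)},\qquad \Phi(s)=(cs\|y^\delta\|)^{1/2}\quad\text{(square root rule)}.$$

The algorithm is given a nonincreasing sequence $(\nu_N)$ with

$$\|T(x_*-P_Nx_*)\|\le\nu_N\le\varepsilon_N. \tag{2.1}$$

In [13] one has $\nu_N=\varepsilon_N$. We allow (2.1) in order to cover sharper bounds for the discretization error as well.

**Algorithm 2.2** Put $x^-_{-1}=0$. For $N=0,1,\dots$ do the following.

1. Apply the Landweber–Richardson method or CGNE to $T_Nx=y^\delta$, starting from $x_{0,N}=x_{N-1}^-$. Denote the iterates by $x_{k,N}$ and the residuals by $r_{k,N}=y^\delta-Tx_{k,N}$.
2. Stop at the first $k\ge0$ with $\|r_{k,N}\|\le\Phi(\delta+\nu_N)$. We say that the level *performs $k$ steps*. Put $x_N^+=x_{k,N}$ and $x_N^-=x_{\max(k-1,0),N}$.
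3. If $\|r_{k,N}\|\le\Phi(\tau\delta)$, terminate with the result $x^\delta=x_N^+$. Otherwise level $N$ is *passed*.

A Landweber–Richardson step is $x_{k+1,N}=x_{k,N}+T_N^*r_{k,N}$. A *variant* of the algorithm is a choice of iteration, rule and sequence $(\nu_N)$.

Let $\nu_N=\varepsilon_N$. Then CGNE with the square root rule is Algorithm 2.3 of [13], and CGNE with the linear rule is the combination tested in its Section 6. The Landweber–Richardson method with the linear rule is its Algorithm 3.1, which we call the *standard Landweber variant*.

As in [13], the iterate handed on is the last one above the threshold. Levels without steps occur only at the beginning of a run, and [13] removes them by renumbering.

### 2.1 Monotonicity and weak convergence

For the Landweber–Richardson method, the next lemma is the computation in [13, Proposition 3.2]. For CGNE it is related to Hanke's monotonicity theorem [7]. We compare only with the starting vector, and for this a linear threshold suffices.

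**Lemma 2.3** *Let $z\in X_N$ and $\Delta=\|y^\delta-Tz\|$. Let $x_0,\dots,x_k$, $k\ge1$, be iterates of either method at level $N$, with $\|r_i\|>2\Delta$ for $i<k$. Then*

$$\|z-x_k\|^2\le\|z-x_0\|^2-\|r_0\|(\|r_0\|-2\Delta).$$

**Proof:** Put $s=y^\delta-Tz$ and $p_i=T_N^*r_i$. For $i<k$,

$$\langle z-x_i,p_i\rangle=\langle r_i-s,r_i\rangle\ge\|r_i\|(\|r_i\|-\Delta)>0,$$

so $p_i\ne0$. Since $\|p_i\|\le\|r_i\|$, a Landweber–Richardson step lowers $\|z-x_i\|^2$ by at least $\|r_i\|(\|r_i\|-2\Delta)$. This settles the first method.

For CGNE we use the following standard facts [4, 6]. The vectors $p_0,\dots,p_{j-1}$ are an orthogonal basis of the $j$-th Krylov space $\mathcal K_j$, we have $x_j-x_0\in\mathcal K_j$, and $r_j\perp T\mathcal K_j$. Hence $\langle r_i,r_j\rangle=\|r_j\|^2$ for $i\le j$. For $i<k$ this gives

$$A_i:=\langle z-x_0,p_i\rangle=\|r_i\|^2-\langle s,r_i\rangle,\qquad B_i:=\langle x_k-x_0,p_i\rangle=\|r_i\|^2-\|r_k\|^2\ge0.$$

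Expanding in the $p_i$, we obtain

$$\|z-x_0\|^2-\|z-x_k\|^2=\sum_{i<k}\frac{B_i(2A_i-B_i)}{\|p_i\|^2}.$$

All terms are nonnegative, because $2A_i-B_i\ge\|r_i\|(\|r_i\|-2\Delta)$. The term $i=0$ gives the claim, since $B_0\ge\|r_0\|^2-\|r_1\|^2=\|p_0\|^4/\|Tp_0\|^2\ge\|p_0\|^2$. $\square$

Neither method increases the residual norm, so all residual norms are at most $\|y^\delta\|$. Under both rules, therefore,

$$\text{a step is taken from }x_{k,N}\text{ only if }\ \|r_{k,N}\|>c(\delta+\nu_N). \tag{2.2}$$

We have $\|y^\delta-TP_Nx_*\|\le\delta+\nu_N$. Lemma 2.3 with $z=P_Nx_*$ and Pythagoras' theorem give

$$\|x_*-x_{k,N}\|^2\le\|x_*-x_{0,N}\|^2-\frac{\eta}{1+\eta}\|r_{0,N}\|^2\qquad(k\ge1). \tag{2.3}$$

In particular every iterate has error at most $1$.

If the iteration at level $N$ were continued indefinitely, its residual norms would tend to $\operatorname{dist}(y^\delta,TX_N)\le\delta+\nu_N$. So the level performs finitely many steps whenever $\delta+\nu_N>0$.

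If level $N$ is passed, then $\Phi(\tau\delta)<\Phi(\delta+\nu_N)$. Using $\varepsilon_N\le1$ and $\|y^\delta\|\le1+\delta$, we deduce

$$(\tau-1)\delta<\nu_N,\qquad c(\delta+\nu_N)\le K\varepsilon_N,\qquad \Phi(\delta+\nu_N)\le K\sqrt{\varepsilon_N}. \tag{2.4}$$

**Proposition 2.4** *Under Assumption 2.1, every variant has the following properties.*

*(a) If $\delta=0$ and $x_*\notin\bigcup X_N$, all levels are passed and $x_N^+\rightharpoonup x_*$.*

*(b) If $\delta>0$, the algorithm terminates, and $x^\delta\rightharpoonup x_*$ as $\delta\to0$.*

*If $T$ has closed range, both limits hold in norm.*

**Proof:** In (a), injectivity shows that $\nu_N>0$ and that no residual vanishes. In (b), termination follows from (2.4) and $\nu_N\to0$. In both cases the elements in question are bounded, and their images under $T$ tend to $Tx_*$. Thus $x_*$ is their only weak cluster point. If the range is closed, then $T$ is bounded below. $\square$

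### 2.2 The iterate that is handed on

The stopping rule controls the residual of $x_N^+$, but the next level starts from $x_N^-$. We therefore need estimates for

$$f_N=P_Nx_*-x_N^-\in X_N.$$

**Lemma 2.5** *Suppose that level $N$ is passed.*

*(a) For the standard Landweber variant with $\|T\|\le\frac12$, we have $\|Tf_N\|\le2K\varepsilon_N$.*

*(b) For any variant, if at least $J\ge1$ of the levels $0,\dots,N$ perform two or more steps, then*

$$\|Tf_N\|\le\Big(\frac{1+\eta}{\eta J}\Big)^{1/2}+K\varepsilon_N.$$

*(c) Let $w,w'\in X_N$ be unit eigenvectors of $T_N^*T_N$ with eigenvalues $d^2,d'^2$, where $0<d'\le d/2$. Suppose that both are orthogonal to $x_{0,N}$ and that*

$$\min\{d|\langle x_*,w\rangle|,\ d'|\langle x_*,w'\rangle|\}>3K\sqrt{\varepsilon_N}.$$

*Then, for any variant, level $N$ performs at least two steps.*

**Proof:** Let $R=\|y^\delta-Tx_N^-\|$. By (2.4), $\|Tf_N\|\le R+K\varepsilon_N/2$.

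(a) A step retains at least $3/4$ of the residual norm. Hence $R\le\frac43K\varepsilon_N$.

(b) Each of the $J$ levels starts with residual norm at least $R$. By (2.3), it lowers the squared error of the iterate handed on by at least $\eta R^2/(1+\eta)$. The total decrease is at most $1$.

(c) The vectors $\psi=Tw/d$ and $\psi'=Tw'/d'$ are unit eigenvectors of $T_NT_N^*$ with eigenvalues $d^2$ and $d'^2$. We have

$$|\langle r_{0,N},\psi\rangle|\ge d|\langle x_*,w\rangle|-(\delta+\nu_N)>2K\sqrt{\varepsilon_N},$$

and likewise for $\psi'$. After at most one step, the residual is $(I-\alpha T_NT_N^*)r_{0,N}$ for some $\alpha\ge0$. Either $\alpha d^2\ge\frac32$ or $\alpha d'^2\le\frac38$. So at least one of the two components keeps half of its modulus or more. By (2.4), the threshold has not been reached. $\square$

## 3 A lower bound for the error of the iterates

**Definition 3.1** *Let $0<\kappa<1$. A variant $\kappa$-fails on $(T,(X_N),x_*)$ if, for every $\delta\ge0$ and every $y^\delta$ with $\|y^\delta-Tx_*\|\le\delta$, all its iterates satisfy*

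$$\|x_*-x_{k,N}\|\ge1-\kappa.$$

When this holds, the weak limits in Proposition 2.4 are not norm limits, even along subsequences.

To prove failure we apply Lemma 2.3 to false solutions $P_Nx_*-u_n$, where $u_n$ is a unit vector that the current threshold cannot detect. The iterates stay close to these false solutions, even though $u_n$ moves.

**Proposition 3.2** *Let $N_0<N_1<\cdots$, and let $u_n\in X_{N_n}$ be unit vectors with $u_0=P_{N_0}x_*/\|P_{N_0}x_*\|$. Let $Q$ be the orthogonal projector onto their closed span, and let $\theta_n\ge\|u_{n+1}-u_n\|$. Consider a run of any variant. Suppose that for every $n$, with $N=N_{n+1}-1$,*

*(i) $\|Tu_n\|\le\eta\nu_N$;*

*(ii) if level $N$ is passed, then $\operatorname{dist}(Qf_N,\mathbb Ru_n)+\varepsilon_N\le\theta_n$.*

*Then every iterate $x$ of the run satisfies*

$$\|x_*-x\|\ge1-\Big(2\varepsilon_{N_0}^2+3\sum_n\theta_n^2\Big)^{1/2}. \tag{3.1}$$

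**Proof:** Since $(\nu_N)$ is nonincreasing, (i) holds for all $N<N_{n+1}$. In particular,

$$\|y^\delta\|\le\delta+\|Tu_0\|+\nu_{N_0}\le c(\delta+\nu_{N_0}).$$

By (2.2), no step is taken at the levels $N\le N_0$. Put $V_n(x)=\|x_*-x-u_n\|^2$. Then

$$V_0(0)=2-2(1-\varepsilon_{N_0}^2)^{1/2}\le2\varepsilon_{N_0}^2.$$

Let $N_n\le N<N_{n+1}$ and $z=P_Nx_*-u_n\in X_N$. By (i),

$$2\|y^\delta-Tz\|\le2\delta+2(1+\eta)\nu_N\le c(\delta+\nu_N).$$

Moreover $V_n(x)=\|z-x\|^2+\varepsilon_N^2$ for $x\in X_N$. Thus (2.2) and Lemma 2.3 give $V_n(x_{k,N})\le V_n(x_{0,N})$ for every iterate of level $N$.

Now suppose that level $N=N_{n+1}-1$ is passed, and put $e=x_*-x_N^-$. By (ii), $Qe=\beta u_n+v$ with $v\perp u_n$, $\|v\|\le\theta_n$ and $|\beta|\le\|e\|\le1$. Hence

$$V_{n+1}(x_N^-)-V_n(x_N^-)=2\langle Qe,u_n-u_{n+1}\rangle=\beta\|u_n-u_{n+1}\|^2+2\langle v,u_n-u_{n+1}\rangle\le3\theta_n^2.$$

By induction, $V_n(x)\le2\varepsilon_{N_0}^2+3\sum_m\theta_m^2$ for all iterates $x$ of the levels $N_n,\dots,N_{n+1}-1$. The claim follows because $\|u_n\|=1$. $\square$

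We next provide a slowly turning sequence that has a complete biorthogonal system.

**Lemma 3.3** *For every integer $L\ge2$ there are a Hilbert space $H$ and two complete systems $(u_n)_{n\ge0}$, $(\lambda_n)_{n\ge0}$ in $H$ with*

$$\|u_n\|=1,\qquad\|u_{n+1}-u_n\|\le\frac1{L+n},\qquad\langle u_m,\lambda_n\rangle=\delta_{mn},\qquad\|\lambda_n\|\le5(L+n)^{3/2}.$$

**Proof:** In $L^2(0,\infty)$ put

$$u_n(t)=\sqrt3\,s^{-3/2}(s-t)_+,\qquad s=L+n,$$

and let $H$ be the closed span of these unit vectors. With $\rho=(s/(s+1))^{1/2}$, integration gives $\langle u_n,u_{n+1}\rangle=(3\rho-\rho^3)/2$. Therefore

$$\|u_{n+1}-u_n\|^2=(1-\rho)^2(2+\rho)\le\frac3{4s^2}.$$

A function that is affine on $[k,k+1]$ satisfies $f(k)^2\le4\int_k^{k+1}f^2$. It follows that every $f\in H$ is continuous, is affine on $[0,L]$ and between consecutive integers, and satisfies $|f(k)|\le2\|f\|$ at the integers. Define $\lambda_n\in H$ by

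$$\langle f,\lambda_n\rangle=\frac{s^{3/2}}{\sqrt3}\big(f(s-1)-2f(s)+f(s+1)\big).$$

This system is biorthogonal to $(u_n)$ and obeys the norm bound. A function in $H$ orthogonal to all $\lambda_n$ is affine on $(0,\infty)$, and hence zero. $\square$

Every $f\in\operatorname{span}\{u_0,\dots,u_n\}$ equals $\sum_{m\le n}\langle f,\lambda_m\rangle u_m$, so that

$$\operatorname{dist}(f,\mathbb Ru_n)\le\sum_{m<n}|\langle f,\lambda_m\rangle|\,\|u_m-u_n\|. \tag{3.2}$$

## 4 The multi-level algorithms for a prescribed signal

**Theorem 4.1** *Let $(X_N)$ be nested closed subspaces with dense union, let $x_*\notin\bigcup X_N$ be a unit vector, and let $0<\kappa<1$. There is an injective operator $T$ with $\|T\|\le1$ and $\sigma_N>0$ for all $N$ such that every variant of Algorithm 2.2 $\kappa$-fails. If the $X_N$ are finite-dimensional, $T$ can be chosen compact.*

**Proof:** *Step 1: the form of the operator.* Put $h_N=(P_N-P_{N-1})x_*$. The set $S=\{N\ge1:h_N\ne0\}$ is infinite. We shall choose $L$, an index $N_0$ with $P_{N_0}x_*\ne0$, and indices $N_1<N_2<\cdots$ in $S$ with $N_1>N_0$.

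The vectors $P_{N_0}x_*,h_{N_1},h_{N_2},\dots$ are orthogonal. Embed the space $H$ of Lemma 3.3 isometrically in $X$ by sending the Gram–Schmidt orthonormalization of $(u_n)$ to their normalizations. Let $Q$ be the orthogonal projector onto $H$. Then $u_0=P_{N_0}x_*/\|P_{N_0}x_*\|$, and

$$QX_N=\operatorname{span}\{u_0,\dots,u_n\}\subseteq X_N\qquad(N_n\le N<N_{n+1}). \tag{4.1}$$

Given a bounded injective operator $D$ on $X$ and numbers $a_n>0$ with

$$\sum_n25a_n^2(L+n)^3\le\tfrac14, \tag{4.2}$$

define $T:X\to\ell^2\oplus X$ by

$$Tx=\big((a_n\langle x,\lambda_n\rangle)_{n\ge0},\ D(I-Q)x\big). \tag{4.3}$$

By Lemma 3.3, $T$ is injective, and

$$\|T\|\le\max\{\tfrac12,\|D\|\},\qquad\|Tu_n\|=a_n,\qquad|\langle x,\lambda_m\rangle|\le\|Tx\|/a_m. \tag{4.4}$$

In this proof we take $D=\sum_{N\ge0}2^{-N}(P_N-P_{N-1})$, with $P_{-1}=0$. It is bounded below on each $X_N$, so (4.1) gives $\sigma_N>0$. The first component of $T$ is a Hilbert–Schmidt operator. Thus $T$ is compact if the $X_N$ are finite-dimensional.

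Call $i\in S$ *free* if $i>N_0$ and $i$ is none of the $N_n$. For free $i$ we have $h_i\perp H$, so $Th_i=(0,2^{-i}h_i)$ and $T^*(0,h_i)=2^{-i}h_i$. Consequently

$$T^*Th_i=4^{-i}h_i,\qquad \|T(x_*-P_Nx_*)\|\ge2^{-i}\|h_i\|\quad(N<i). \tag{4.5}$$

*Step 2: the parameters.* Put $\theta_n=1/(L+n)$. Choose $L$ and $N_0$ so that $3\sum\theta_n^2\le\kappa^2/2$ and $\varepsilon_{N_0}\le\kappa/2$.

Suppose that $N_0,\dots,N_n$ and $a_0,\dots,a_{n-1}$ have been chosen. Put $C_n=2\sum_{m<n}1/a_m$, and take an integer $J\ge1$ with

$$C_n\Big(\frac{1+\eta}{\eta J}\Big)^{1/2}\le\frac{\theta_n}2.$$

Put $M_0=N_n$. For $j=1,\dots,J$, choose $i_j,i_j'\in S$ with $M_{j-1}<i_j<i_j'$. Then choose $M_j\ge i_j'$ so large that

$$3K\sqrt{\varepsilon_{M_j}}<\min\{2^{-i_j}\|h_{i_j}\|,\ 2^{-i_j'}\|h_{i_j'}\|\}. \tag{4.6}$$

Next choose $N_{n+1}\in S$ with $N_{n+1}>M_J$ and

$$(C_nK+1)\,\varepsilon_{N_{n+1}-1}\le\theta_n/2.$$

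Finally, let $\ell$ be the smallest element of $S$ above $N_{n+1}$, and choose $a_n>0$ with

$$a_n\le\eta2^{-\ell}\|h_\ell\|,\qquad25a_n^2(L+n)^3\le2^{-n-3}.$$

Then (4.2) holds. The indices $i_j,i_j'$ are free. So is $\ell$, because the next stage leaves elements of $S$ strictly between $N_{n+1}$ and $N_{n+2}$.

*Step 3: the hypotheses of Proposition 3.2.* Condition (i) follows from (2.1), (4.4) and (4.5) with $i=\ell$.

For (ii), suppose that level $N=N_{n+1}-1$ is passed. We claim that each range $M_{j-1}<M\le M_j$ contains a level with at least two steps. Otherwise the iterate handed on does not change in this range, so $x_{0,M_j}\in X_{M_{j-1}}$. This vector is orthogonal to $h_{i_j}$ and $h_{i_j'}$. By (4.5), (4.6) and Lemma 2.5(c), level $M_j$ performs at least two steps, a contradiction.

Now (4.1), (3.2), (4.4) and Lemma 2.5(b) yield

$$\operatorname{dist}(Qf_N,\mathbb Ru_n)+\varepsilon_N\le C_n\|Tf_N\|+\varepsilon_N\le\theta_n.$$

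Proposition 3.2 applies, and the right side of (3.1) is at least $1-\kappa$. None of our choices depended on the variant or on the data. $\square$

For exact data, we say that the algorithm *converges in norm* in any of three cases: it terminates at $x_*$; it remains at one level and its iterates there tend to $x_*$; or it passes all levels and $x_N^+\to x_*$.

**Corollary 4.2** *Fix $(X_N)$ and $x_*$ as in Assumption 2.1, and a variant with $\nu_N=\varepsilon_N$. The following are equivalent.*

1. *$x_*\in X_{N_*}$ for some $N_*$.*
2. *For every injective $T$ with $\|T\|\le1$, the algorithm converges in norm for exact data.*
3. *For every injective $T$ with $\|T\|\le1$ and $\sigma_N>0$ for all $N$, we have $x^\delta\to x_*$ as $\delta\to0$.*

**Proof:** By Theorem 4.1, each of 2 and 3 implies 1.

The converse is the argument of [13, Theorems 2.6, 2.7, 3.5, 3.6]. By (2.4), level $N_*$ is never passed. For $\delta=0$, the run either ends with zero residual or remains at a level with $\nu_N=0$. Such a level contains $x_*$, and both iterations converge in norm on a solvable equation [4, 6]. For $\delta>0$ we have $x^\delta\in X_{N_*}$, so $\|x^\delta-x_*\|\le(\Phi(\tau\delta)+\delta)/\sigma_{N_*}$. $\square$

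### 4.1 The critical size of the frame bounds

In the preceding construction $\sigma_N$ may be far smaller than $\varepsilon_N$. For the standard Landweber variant, the dividing line is $\sigma_N\asymp\varepsilon_N$, whatever the decay of $\varepsilon_N$.

**Theorem 4.3** *Let $(X_N)$ and $x_*$ be as in Theorem 4.1, and consider the standard Landweber variant.*

*(a) If $T$ satisfies Assumption 2.1 and $\limsup\sigma_N/\varepsilon_N=\infty$, then the algorithm converges in norm for exact data.*

*(b) For every $0<\kappa<1$ there is an injective $T$, with $\|T\|\le\frac12$ and $\sigma_N\ge\eta\varepsilon_N/8$ for all large $N$, on which the algorithm $\kappa$-fails.*

**Proof:** (a) We have $\sigma_N\|x_N^+-P_Nx_*\|\le(c+1)\varepsilon_N$. So a subsequence of $(x_N^+)$ tends to $x_*$.

Suppose that only finitely many levels perform two or more steps. Then $x_N^-$ is eventually a constant $\bar x$, and $x_N^+=\bar x+P_NT^*T(x_*-\bar x)$ for large $N$. This sequence converges in norm, necessarily to $x_*$.

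Otherwise Lemma 2.5(b) shows that the residuals of $x_N^-$ tend to zero. Hence $x_N^+-x_N^-\to0$. The nonincreasing sequence $\|x_*-x_N^-\|$ then has a null subsequence, and the claim follows.

(b) We use the operator (4.3) with $D=\frac12I$. Given $N_0$, put

$$N_{n+1}=\min\{N:\varepsilon_N\le\varepsilon_{N_n}/2\}\in S,\qquad a_n=\eta\varepsilon_{N_n}/2.$$

Then $a_n\le2^{m-n}a_m$ for $m\le n$. For fixed $L$, condition (4.2) holds once $N_0$ is large. It implies $a_n\le1$ and $\|T\|\le\frac12$.

Let $N=N_{n+1}-1$. Since $\varepsilon_{N_n}/2<\varepsilon_N\le\varepsilon_{N_n}$, condition (i) of Proposition 3.2 holds. If level $N$ is passed, Lemma 2.5(a) gives $\|Tf_N\|\le4Ka_n/\eta$. For $m=n-k$ with $1\le k\le n$, we therefore have

$$|\langle f_N,\lambda_m\rangle|\le\frac{4K}\eta2^{-k},\qquad\|u_m-u_n\|\le\frac k{L+m}\le\frac{k(k+1)}{L+n}.$$

As $\sum_{k\ge1}k(k+1)2^{-k}=8$, inequality (3.2) gives condition (ii) with

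$$\theta_n=\frac{1+32K/\eta}{L+n}+2^{-n}\varepsilon_{N_0}.$$

Choosing first $L$ and then $N_0$ large makes the right side of (3.1) at least $1-\kappa$.

Finally, let $x\in X_N$ with $N_n\le N<N_{n+1}$. By (4.1), (4.3) and (4.4),

$$\|x\|\le\|Qx\|+\|(I-Q)x\|\le\Big(\sum_{m\le n}\frac1{a_m}+2\Big)\|Tx\|\le\frac4{a_n}\|Tx\|.$$

Thus $\sigma_N\ge a_n/4\ge\eta\varepsilon_N/8$. $\square$

## 5 The multi-level algorithms for a prescribed moment problem

By Proposition 2.4, a closed range guarantees norm convergence. No other injective operator gives this guarantee for all subspaces and signals.

**Theorem 5.1** *Let $T:X\to Y$ be injective with $\|T\|\le1$ and non-closed range, and let $0<\kappa<1$. There are nested finite-dimensional subspaces $X_N$ with dense union and a unit vector $x_*$ such that every variant of Algorithm 2.2 $\kappa$-fails.*

**Proof:** For $j\ge0$, let $E_j$ be the spectral subspace of $(T^*T)^{1/2}$ for $(2^{-j-1},2^{-j}]$. Then $X=\bigoplus E_j$, and infinitely many $E_j$ are nonzero. Among their indices choose disjoint infinite sets $A$ and $B$, where consecutive elements of

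$$A=\{i_1<i_1'<i_2<i_2'<\cdots\}$$

differ by at least $2$.

*Step 1: the tail of the signal.* Choose unit vectors $w_N\in E_{i_N}$ and $w_N'\in E_{i_N'}$. Put $d_N=\|Tw_N\|$ and $d_N'=\|Tw_N'\|$, so that $0<d_N'\le d_N/2$. Starting from $\varepsilon_0=\kappa/2$, choose successively $0<\varepsilon_N\le\varepsilon_{N-1}/2$ so small that

$$d_N'\xi_N>3K\sqrt{\varepsilon_N},\qquad\text{where }\ \xi_N=\Big(\frac{\varepsilon_{N-1}^2-\varepsilon_N^2}2\Big)^{1/2}. \tag{5.1}$$

*Step 2: the vectors $u_n$.* Put $\theta_n=1/(L+n)$, where $3\sum\theta_n^2\le\kappa^2/2$, and take $H,u_n,\lambda_n$ from Lemma 3.3. Put $N_0=0$.

Suppose that $N_0,\dots,N_n$ and elements $j_0<\dots<j_{n-1}$ of $B$ have been chosen. Put $C_n=2\sum_{m<n}2^{j_m+1}\|\lambda_m\|$. Choose $N>N_n$ with

$$C_n\Big[\Big(\frac{1+\eta}{\eta N}\Big)^{1/2}+K\varepsilon_N\Big]+\varepsilon_N\le\theta_n, \tag{5.2}$$

and set $N_{n+1}=N+1$. Then choose $j_n\in B$, larger than its predecessors, with

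$$2^{-j_n}\le\eta\,d_{N+1}\xi_{N+1}. \tag{5.3}$$

Pick unit vectors $v_n\in E_{j_n}$. The $\lambda_n$ are linearly independent and complete in $H$. We may therefore embed $H$ isometrically in $X$ by sending their Gram–Schmidt orthonormalization to $(v_n)$. Then $\lambda_m\in\operatorname{span}\{v_0,\dots,v_m\}$. By biorthogonality, $u_n$ lies in the closed span of $v_n,v_{n+1},\dots$. The spectral theorem gives

$$\|Tu_n\|\le2^{-j_n},\qquad|\langle x,\lambda_m\rangle|\le2^{j_m+1}\|\lambda_m\|\,\|Tx\|\quad(x\in X). \tag{5.4}$$

*Step 3: the subspaces and the signal.* Complete the vectors $v_n,w_N,w_N'$ to an orthonormal basis of $X$ by an at most countable family $z_1,z_2,\dots$, each of which lies in some $E_j$. Put $Z_0=\{0\}$. For $N\ge1$, let $Z_N$ be spanned by those $z_k$ with $k\le N$ that lie in an $E_j$ with $j<i_N$. For $N_n\le N<N_{n+1}$ define

$$X_N=\operatorname{span}\{u_0,\dots,u_n\}\oplus\operatorname{span}\{w_M,w_M':1\le M\le N\}\oplus Z_N.$$

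These spaces are nested and finite-dimensional, and their union is dense. Put

$$x_*=(1-\varepsilon_0^2)^{1/2}u_0+\sum_{N\ge1}\xi_N(w_N+w_N').$$

Then $\|x_*\|=1$ and $\|x_*-P_Nx_*\|=\varepsilon_N$, in agreement with our notation.

*Step 4: the hypotheses of Proposition 3.2.* The images of the $w_M$ and $w_M'$ under $T$ are mutually orthogonal. Hence $\nu_N\ge d_{N+1}\xi_{N+1}$, and (i) follows from (5.3) and (5.4).

For $N\ge1$, the orthogonal complement of $w_N$ in $X_N$ is orthogonal to $E_{i_N}$, which contains $T^*Tw_N$. Thus $T_N^*T_Nw_N=d_N^2w_N$, and similarly $T_N^*T_Nw_N'=d_N'^2w_N'$. Both vectors are orthogonal to $x_{0,N}\in X_{N-1}$. By (5.1) and Lemma 2.5(c), every passed level $N\ge1$ performs at least two steps.

So Lemma 2.5(b) applies with $J=N$. Together with (3.2), (5.4) and (5.2), it gives (ii). The right side of (3.1) is at least $1-\kappa$. $\square$

**Remark 5.2** Handing on the last iterate, that is, setting $x_N^-=x_N^+$, does not remove the failure. The proof of Proposition 3.2 is unchanged. By (2.4), every passed level then satisfies $\|Tf_N\|\le2K\sqrt{\varepsilon_N}$. Using this bound in place of Lemma 2.5(b) when choosing $N_{n+1}$ proves Theorems 4.1 and 5.1 for the modified algorithm.

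## 6 Reconstructing a signal from irregularly spaced samples

Let $X$ be the reproducing kernel Hilbert space of real $2\pi$-periodic $H^1$ functions, with $\|x\|^2=\int_{-\pi}^\pi(x^2+x'^2)$. The Cauchy–Schwarz inequality for Fourier coefficients gives $\|x\|_\infty\le\|x\|$. Let $X_N$ consist of the trigonometric polynomials of degree at most $N$.

**Theorem 6.1** *Let $\Lambda$ be a countable dense subset of $(0,\pi)$, and let $0<\kappa<1$. There are an enumeration $t_1,t_2,\dots$ of $\Lambda$, weights $\omega_j>0$ and an entire function $x_*\in X$ of norm one with the following properties. The sampling operator*

$$Tx=\big(\sqrt{\omega_j}\,x(t_j),\ \sqrt{\omega_j}\,x(-t_j)\big)_{j\ge1}$$

*is injective, $\|T\|\le\frac12$, and the standard Landweber variant $\kappa$-fails.*

**Proof:** *Step 1: the enumeration.* For $t\in\Lambda$ put $\beta(t)=1/(1-\cos t)>\frac12$. Call $t$ *regular* if $\beta(t)\le\frac23$, and *exceptional* otherwise. Both classes are infinite. For $k=1,2,\dots$, give the $k$-th exceptional point $t$ an unused even index $j\ge2^{k+3}\beta(t)$. Give the remaining indices to the regular points. With $\beta_j=\beta(t_j)$ we obtain

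$$\sum_{\substack{j\le N\\ t_j\text{ exceptional}}}\beta_j\le\frac N8,\qquad\frac N2\le\sum_{j\le N}\beta_j\le N,\qquad\sum_j\frac{\beta_j^2}{j^2}<\infty. \tag{6.1}$$

*Step 2: the vectors $u_n$.* Put

$$q_N(s)=\prod_{j\le N}(1-\beta_js),\qquad p_N(t)=q_N(1-\cos t).$$

Then $p_N\in X_N$ is even and vanishes at $\pm t_1,\dots,\pm t_N$.

Let $0\le s\le2$. A regular factor lies between $-\frac13$ and $e^{-s/2}$, so its modulus is at most $e^{-s/2}$. An exceptional factor has modulus at most $e^{\beta_js}\le e^{2\beta_js-s/2}$. By (6.1) and the product rule,

$$|q_N(s)|\le e^{-Ns/4},\qquad|q_N'(s)|\le eN\,e^{-Ns/4}. \tag{6.2}$$

For $s\le1/(2N)$, every subproduct of $q_N$ is at least $\frac12$, and hence $|q_N'(s)|\ge N/4$. Integrating $p_N'^2$ over $|t|\le N^{-1/2}$ gives $\|p_N\|^2\ge N^{1/2}/C$. Here and below, $C$ denotes absolute constants.

On $[-\pi,\pi]$ we have $2t^2/\pi^2\le1-\cos t\le t^2/2$. So (6.2) gives

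$$\|(1-\cos t)p_N\|^2\le C\int_{\mathbb R}t^2(1+Nt^2)^2e^{-Nt^2/\pi^2}\,dt\le CN^{-3/2}.$$

Since $p_{N+1}-p_N=-\beta_{N+1}(1-\cos t)p_N$, it follows that

$$\Big\|\frac{p_{N+1}}{\|p_{N+1}\|}-\frac{p_N}{\|p_N\|}\Big\|\le\frac{2\|p_{N+1}-p_N\|}{\|p_N\|}\le\frac{C\beta_{N+1}}N=:\vartheta_N.$$

By (6.1) there is $N_0\ge1$ with $3\sum_{N\ge N_0}\vartheta_N^2\le\kappa^2/2$. Put $N_n=N_0+n$, $u_n=p_{N_n}/\|p_{N_n}\|$ and $\theta_n=\vartheta_{N_n}$. Let $Q$ be the orthogonal projector onto the closed span of the $u_n$.

The even part of $f\in X_N$ is a polynomial of degree at most $N$ in $\cos t$. It differs by a multiple of $p_N$ from its Lagrange interpolant at the nodes $\cos t_1,\dots,\cos t_N$. The projector $Q$ annihilates odd functions. So there are constants $C_N$, depending only on the nodes, with

$$\operatorname{dist}(Qf,\mathbb Rp_N)\le C_N\max_{j\le N}|f(\pm t_j)|\qquad(f\in X_N,\ N\ge N_0). \tag{6.3}$$

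*Step 3: the weights and the signal.* Put $\omega_j=2^{-j-3}$ for $j\le N_0$. For $N=N_0,N_0+1,\dots$, choose $\varepsilon_N>0$, smaller than its predecessors, with

$$\varepsilon_N\le\frac\kappa2e^{-N^2},\qquad\big(2KC_N\omega_N^{-1/2}+1\big)\varepsilon_N\le\vartheta_N, \tag{6.4}$$

and then put $\omega_{N+1}=\min\{\omega_N/2,\ \eta^2\varepsilon_N^2/4\}$. Define

$$x_*(t)=(1-\varepsilon_{N_0}^2)^{1/2}u_0(t)+\sum_{N>N_0}(\varepsilon_{N-1}^2-\varepsilon_N^2)^{1/2}\frac{\cos Nt}{\|\cos N\,\cdot\,\|}.$$

This function is entire, has norm one, and satisfies $\|x_*-P_Nx_*\|=\varepsilon_N$ for $N\ge N_0$.

The operator $T$ is injective because $\Lambda$ is dense, and $\|T\|^2\le2\sum\omega_j\le\frac14$. For $N=N_n=N_{n+1}-1$,

$$\|Tu_n\|^2\le2\sum_{j>N}\omega_j\le4\omega_{N+1}\le\eta^2\varepsilon_N^2.$$

This is condition (i) of Proposition 3.2. For $j\le N$ we have $|f_N(\pm t_j)|\le\omega_N^{-1/2}\|Tf_N\|$. Condition (ii) therefore follows from (6.3), Lemma 2.5(a) and (6.4). The right side of (3.1) is at least $1-\kappa$. $\square$

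Weak convergence in $H^1$ implies uniform convergence. For exact samples, the reconstructions $x_N^+$ in this example thus converge uniformly to $x_*$, while their derivatives do not converge in $L^2$. The weights are part of the construction, and we make no claim about the adaptive weights used in [13, Section 5].
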